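# THE EXISTENCE OF AN OPTIMAL NON-RANDOMIZED STATIONARY I-POLICY IN FINITE AVERAGE COST MARKOVIAN DECISION PROCESSES WITH INCOMPLETE STATE INFORMATION IS $\Sigma^1_2$-COMPLETE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A finite Markovian decision process (MDP) with incomplete state information can be controlled through its *information*, the conditional law of the hidden state. A *stationary I-policy* is a Borel rule which assigns one action to each information. It is optimal if it minimizes the cost from every initial information.

For the discounted cost such a policy always exists ([2], [21]). For the average cost, Kurano [13] proved existence when the law of motion and the measuring system are close to uniform. Other sufficient conditions were found by Platzman [17], Hsu, Chuang and Arapostathis [12], Demirci, Kara and Yüksel [7] and Hsu [11]. All of them work by bounding differences of discounted optimal costs, and none is necessary. This raises the question of which models have an optimal stationary I-policy.

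For arbitrary finite models, Rosenberg, Solan and Vieille [18] proved that the optimal costs per stage converge. Madani, Hanks and Condon [14] showed that the limit cannot be approximated by an algorithm, and Chatterjee, Saona and Ziliotto [6] showed that the approximation problem is recursively enumerable. Chadha, Sistla and Viswanathan [5] found a $\Pi^1_1$-complete threshold problem for probabilistic automata. These complexity results concern one initial information and a numerical threshold.

In this paper we determine the exact complexity of the existence question. For finite models with rational data, under the upper limit of the expected average cost, we prove the following.

1. The existence of an optimal stationary I-policy (non-randomized, as in [13]) is $\Sigma^1_2$-complete.
2. If a different stationary I-policy may be used for each initial information, the question is $\Pi^1_2$-complete.
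3. For randomized, history-dependent policies we give a necessary and sufficient condition, valid also for real data. This question is $\Pi^1_1$-complete.

The statement "there is a Borel rule which is optimal for every $x$" has two alternating quantifiers over real numbers. By the first result, no equivalent statement has fewer. In particular, no condition on products of the transition matrices, or on the optimal costs, is necessary and sufficient if it can be written with quantifiers over integers only.

The difficulty does not come from computing the optimal average cost $v$. Our lower bounds hold with one signal and fixed numbers of states and actions, in models where $v$ has an explicit formula and the optimal $t$-stage cost is $tv(x)+O(\log t)$. With $O(1)$ in place of $O(\log t)$, an optimal stationary I-policy always exists.

We also obtain a finite model in which a universally measurable stationary rule is optimal everywhere, but no Borel non-randomized policy is. Blackwell's example [2] of the failure of Borel policies uses a continuum of actions.

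The proof uses a quadratic scoring rule [4] to make the controller spell out the binary digits of its initial information. These digits serve as the tapes of a finite automaton. From Finkel's work on two-tape automata [10] we take the ideas of storing a counter as a distance between heads and of accepting malformed tapes separately. The problem which we encode is Borel uniformization, whose $\Sigma^1_2$-completeness is due to Adams and Kechris [1] (see also [22]). The main obstacle is that *every* point of the simplex must be controlled optimally, including those reached after a wrong guess. We overcome it by a restart which is always available, but which raises the average cost if it is used infinitely often on suitable tapes.

## 2. Definitions and notations

A *model* consists of finite sets $S$, $A$, $M$ of states, actions and signals, with $N$, $K$, $L$ elements, a law of motion $q^s(s'|s,a)$, a measuring system $q^m(m|s')$ and a cost $c(s,a)$. It is *rational* if these numbers are rational. Let $\mathcal X$ be the set of probabilities on $S$. If action $a$ is used at $x\in\mathcal X$, the signal $m$ has probability
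$$p(m|x,a)=\sum_{s,s'}x(s)\,q^s(s'|s,a)\,q^m(m|s').$$
When this is positive, $T_{am}x$ denotes the conditional law of the new state. When $L=1$ we write $T_a$. The information at time $t$ is $x_t$.

A *plan* assigns a probability on $A$ to each finite history of actions and signals. The plans form a compact metrizable space. A *policy* $\omega$ is a Borel map from initial informations to plans. A Borel map $\pi:\mathcal X\to A$ defines the *stationary I-policy* which uses $\pi(x_t)$ at time $t$. Even if $\pi$ is not Borel, this rule defines a plan for each $x$, so its cost is defined.

Let $g_t(x,\omega)$ be the expected cost of the first $t$ stages, and put
$$g_t(x)=\inf_\omega g_t(x,\omega),\qquad G(x,\omega)=\limsup_{t\to\infty}\frac{g_t(x,\omega)}t,\qquad v(x)=\inf_\omega G(x,\omega).$$
A policy is *optimal at $x$* if $G(x,\omega)=v(x)$, and *optimal* if this holds for all $x$. We study three properties of a model.

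- **(E)** There is an optimal stationary I-policy.
- **(P)** For each $x$ there is a stationary I-policy which is optimal at $x$.
- **(R)** There is an optimal policy.

LEMMA 1. ([18]) *In every model, $g_t(x)/t\to v(x)$ for all $x$.*

We next recall some notions from [16] and [20]. A relation between integers and sequences of integers is *arithmetical* if it is obtained from a recursive relation by quantifiers over integers. Prefixing $\exists\xi$, $\forall\xi$, $\exists\xi\forall\eta$ or $\forall\xi\exists\eta$, with $\xi,\eta$ ranging over sequences, gives the classes $\Sigma^1_1$, $\Pi^1_1$, $\Sigma^1_2$ and $\Pi^1_2$. A set of integers is *complete* for a class if it belongs to the class and every set of integers in the class reduces to it by a recursive function. A $\Sigma^1_2$-complete set belongs to none of the other three classes. Rational models are coded by integers, and points of $\mathcal X$ by sequences.

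We write $\le_T$ for Turing reducibility, $X'$ for the Turing jump and $\oplus$ for the recursive join. The class $\mathrm{HYP}(\xi)$ of sequences hyperarithmetic in $\xi$ is countable and closed under $\le_T$ and the jump. A *tail* of $\xi$ is obtained by deleting finitely many initial terms; this does not change $\mathrm{HYP}(\xi)$. A *recursive family* is a family of sets
$$F_n(\xi)=\{y\in\mathbb N^{\mathbb N}: D(n,\xi|j,y|j)\text{ for all }j\ge1\},\qquad n\in\mathbb N,\ \xi\in\{0,1\}^{\mathbb N},$$
where $D$ is decidable and $\xi|j$ denotes the first $j$ terms.

LEMMA 2. ([16], [20]; part (e) is the relativized form of a result of Enderton and Putnam [9])

(a) *Every $\Sigma^1_1$ relation in $(n,\xi)$ has the form $F_n(\xi)\neq\emptyset$ for a recursive family. Equivalently, every $\Pi^1_1$ relation says that a tree, uniformly recursive in the arguments, has no infinite branch. Both classes are closed under quantifiers over integers.*

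(b) *The relation $\eta\notin\mathrm{HYP}(\xi)$ is $\Sigma^1_1$.*

(c) *For each Borel map $\Psi$ between sequence spaces there is a $\zeta\in\{0,1\}^{\mathbb N}$ such that $\Psi(\xi)\in\mathrm{HYP}(\xi\oplus\zeta)$ for all $\xi$.*

(d) *Borel sets have codes such that the set of codes is $\Pi^1_1$, and membership in a coded set has both a $\Sigma^1_1$ and a $\Pi^1_1$ definition.*

(e) *If $\xi\le_T X_j$ and $X_{j+1}'\le_T X_j$ for all $j\ge0$, then every member of $\mathrm{HYP}(\xi)$ is recursive in $X_0$.*

Part (a) of the next lemma is an effective form of the theorem of [1]. The method of proof is standard, but we need this exact statement.

LEMMA 3. (a) *For each $\Sigma^1_2$ set $B\subset\mathbb N$ there is a recursive family, with every $F_n(\xi)$ non-empty, which has the following properties. If $n\in B$, some Borel map $y$ satisfies $y(\xi)\in F_n(\xi)$ for all $\xi$. If $n\notin B$, then $F_n(\xi)\cap\mathrm{HYP}(\xi)=\emptyset$ for all $\xi$.*

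(b) *For each $\Pi^1_2$ set $B\subset\mathbb N$ there is a recursive family with the following properties. If $n\in B$, every $F_n(\xi)$ is non-empty. If $n\notin B$, there is a $\xi$, not eventually constant, such that $F_n(\tilde\xi)=\emptyset$ for every tail $\tilde\xi$ of $\xi$.*

PROOF. (a) There are uniformly recursive trees $\mathcal T(n,\zeta)$ such that $n\in B$ if and only if $\mathcal T(n,\zeta)$ has no infinite branch for some $\zeta$. Consider families $H=(H_e)$ of sets of integers, indexed by the finite sequences $e$, such that

$$H_e=\Big(\xi\oplus\bigoplus_i H_{e^\frown i}\Big)'\ \text{ if } e\in\mathcal T(n,\zeta),\qquad H_e=\emptyset\ \text{ otherwise.}\tag{1}$$

This condition on $(n,\xi,\zeta,H)$ has the form $\forall i\,\exists j\,$(recursive). Let $F_n(\xi)$ consist of the sequences $y$ which code one of the following, the first term of $y$ indicating which:

- a pair $(\zeta,H)$ satisfying (1), together with a witness $j$ for each $i$;
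- an $\eta\notin\mathrm{HYP}(\xi)$, together with a sequence witnessing this as in Lemma 2 (a), (b).

This is a recursive family. The second alternative makes $F_n(\xi)$ non-empty and contributes no member of $\mathrm{HYP}(\xi)$.

If $n\in B$, fix a $\zeta$ whose tree has no infinite branch. By induction on the rank of $e$, (1) has a unique solution, and it is a Borel function of $\xi$. Adjoining the least witnesses gives $y(\xi)$.

Let $n\notin B$, and let $y\in F_n(\xi)$ be of the first kind. Its tree has a branch $e_0,e_1,\dots$, and Lemma 2 (e) applies to $X_j=H_{e_j}$. If $y\in\mathrm{HYP}(\xi)$, then $X_0'\in\mathrm{HYP}(\xi)$. Hence $X_0'\le_TX_0$, which is impossible.

(b) Write $n\in B$ as $\forall\zeta\in\{0,1\}^{\mathbb N}\,P(n,\zeta)$, where $P$ is $\Sigma^1_1$. The relation "$P(n,\zeta)$ for every $\zeta\le_T\xi$" is again $\Sigma^1_1$. Take its recursive family. If $P(n,\zeta)$ fails, then $\xi=\zeta\oplus0101\cdots$ has the required property. Q.E.D.

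## 3. Decision processes associated with multi-tape automata

A *reader* is a finite directed multigraph, with vertex set $V$ and edge set $A$, together with $d$ *tapes*. Each edge $a$ has a *toll* $b(a)\in\{0,1\}$. For each tape $i$ it also has a *label* $u_i(a)$, which is a finite binary word or the infinite word $0^\infty$. We say that $a$ *reads* $u_i(a)$ on tape $i$. There is a distinguished vertex $f$, all of whose outgoing edges are loops.

A *configuration* $\kappa=(z,(\xi_i))$ consists of a vertex and an infinite binary sequence for each tape. An edge $a$ is *enabled* at $\kappa$ if it leaves $z$ and each $u_i(a)$ is a prefix of $\xi_i$. Then $\kappa a$ is obtained by moving along $a$ and deleting these prefixes. The word $0^\infty$ is a prefix only of itself, and deleting it leaves $0^\infty$. Thus $\kappa\mapsto\kappa a$ is a homeomorphism between compact sets.

A *run* from $\kappa$ is a sequence of successively enabled edges. An edge is *full* if its toll is $0$ and none of its labels is empty. An infinite run is

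- *complete* if on each tape its labels concatenate to an infinite word;
- *good* if it is complete and its edges of toll $1$ have density zero;
- *perfect* if it has infinitely many full edges and finitely many edges of toll $1$.

A perfect run is good. Concatenation is understood to stop at the first infinite label.

With a reader we associate a rational model with one signal. Its actions are the edges. Its states are two absorbing states $s_+,s_-$, the vertices, and the triples $(i,\theta,r)$, where $i$ is a tape, $\theta\in\{0,1\}$ and $r\in\{1,2\}$. Under action $a$ the motion is as follows.

- A vertex $z$ moves to the end of $a$ if $a$ leaves $z$, and to $s_-$ otherwise.
- At $(i,\theta,r)$, each of $r$ independent *probes* chooses a position $j\ge1$ with probability $2^{-j}$. A probe is *pending* if $j$ exceeds the length of $u_i(a)$. Otherwise it *hits* if the $j$-th digit of $u_i(a)$ is $\theta$. If some probe hits, the next state is $s_+$. If none hits and $r'\ge1$ are pending, it is $(i,\theta,r')$. In the remaining case it is $s_-$.

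The cost is $c(s,a)=c_0(s)+b(a)$, where $c_0=0$ on $V\cup\{s_+\}$ and $c_0=1$ elsewhere.

For a finite or infinite word $u$, let $[u]_\theta$ be the sum of $2^{-j}$ over the positions $j$ at which $u$ has digit $\theta$. Put
$$\Phi_i(x,u)=\sum_{\theta,r}x(i,\theta,r)\,(1-[u]_\theta)^r,$$

$$\bar v(x)=x(s_-)+x(V)-\max_{z\in V}x(z)+\sum_i\ \min_{\eta\in\{0,1\}^{\mathbb N}}\Phi_i(x,\eta).\tag{2}$$

Each minimum in (2) is that of a polynomial of degree at most two over $[0,1]$.

We now pass between informations and configurations. Order $V$ with $f$ first. Let $\kappa(x)$ be the configuration whose vertex is the first maximizer of $x(z)$, and whose $i$-th tape is the lexicographically least infinite minimizer of $\Phi_i(x,\cdot)$. Conversely, for $\kappa=(z,(\xi_i))$, let $x^\kappa$ give mass $\lambda=1/(d+1)$ to $z$ and mass $\lambda[\xi_i]_\theta$ to $(i,\theta,2)$.

For a sequence of actions $\mathbf a=(a_0,a_1,\dots)$, let $C_t(x,\mathbf a)$ be the expected value of $c_0$ at time $t$.

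LEMMA 4. (a) *$C_t(x,\mathbf a)\ge\bar v(x)$ for $t\geq1$, and $C_t$ has a limit $C_\infty$. The cost $G(x,\mathbf a)$ is $C_\infty(x,\mathbf a)$ plus the upper density of the tolls. If $\mathbf a$ is a good run from $\kappa(x)$, then $G(x,\mathbf a)=\bar v(x)$.*

(b) *The map $x\mapsto\kappa(x)$ is Borel. If $a$ is enabled at $\kappa(x)$, then $\kappa(T_ax)=\kappa(x)a$.*

(c) *If no tape of $\kappa$ is eventually constant and $C_\infty(x^\kappa,\mathbf a)=\bar v(x^\kappa)$, then $\mathbf a$ is a complete run from $\kappa$.*

PROOF. (a) Let $U_i^t=u_i(a_0)\cdots u_i(a_{t-1})$, and let $z$ be the origin of $a_0$. The geometric law has no memory, so we may suppose that each probe chooses a position in the concatenated word once and for all. Hence, for $t\ge1$,

$$C_t(x,\mathbf a)=x(s_-)+x(V)-x(z)\,\mathbf 1\{a_0\cdots a_{t-1}\text{ is a path}\}+\sum_i\Phi_i(x,U^t_i).\tag{3}$$

Extending $u$ does not increase $\Phi_i(x,u)$. This gives the inequality and the convergence, and (3) holds also for $t=\infty$. For a good run from $\kappa(x)$, (3) with $t=\infty$ reduces to (2).

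(b) For a finite word $u$, the set of $x$ for which some minimizer of $\Phi_i(x,\cdot)$ begins with $u$ is closed. These sets determine the least minimizer, so $\kappa(\cdot)$ is Borel.

Let $a$ be enabled at $\kappa(x)$. If $x(V)>0$, the only vertex charged by $T_ax$ is the end of $a$. If $x(V)=0$, both $\kappa(T_ax)$ and $\kappa(x)a$ have vertex $f$.

Suppose that $u=u_i(a)$ is finite. Then $\Phi_i(x,u\eta)-\Phi_i(T_ax,\eta)$ is the mass which $a$ sends from the triples of tape $i$ to $s_-$, and it does not depend on $\eta$. So if $u\eta_0$ is the least minimizer for $x$, then $\eta_0$ is the least minimizer for $T_ax$. If $u=0^\infty$, then $T_ax$ has no mass on these triples, and the least minimizer is $0^\infty$.

(c) Put $\alpha=[\xi_i]_1$. This lies in $(0,1)$ and has only one binary expansion. For infinite $\eta$,
$$\Phi_i(x^\kappa,\eta)=\lambda\{\alpha(1-\alpha)+([\eta]_1-\alpha)^2\},$$
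so $\xi_i$ is the only infinite minimizer. No finite word attains the minimum, because appending a digit strictly decreases $\Phi_i(x^\kappa,\cdot)$. By (3), $\mathbf a$ is a path from the vertex of $\kappa$ and $U_i^\infty=\xi_i$ for all $i$. Q.E.D.

LEMMA 5. *Suppose that every configuration has a perfect run. Then there is a universally measurable $\pi:\mathcal X\to A$ with $G(x,\pi)=v(x)=\bar v(x)$ for all $x$. If a perfect run can be chosen as a Borel function of the configuration, then $\pi$ can be taken Borel.*

PROOF. In the first case, let $W$ be the analytic set of configurations which have a perfect run without tolls.

In the second case, let $\psi(\kappa)$ be the chosen run. Let $W$ be the set of all $\kappa\gamma$ such that $\gamma$ is a finite initial segment of $\psi(\kappa)$ after which no toll occurs. There are countably many $\gamma$, and each map $\kappa\mapsto\kappa\gamma$ is a homeomorphism between compact sets. So $W$ is Borel.

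In both cases the following hold.

(i) From each $\kappa\notin W$ some finite run leads into $W$.

(ii) From each $\kappa\in W$ some finite run without tolls stays in $W$ and ends with a full edge.

Let $\varphi(\kappa)$ be the first edge of a shortest run as in (i) or (ii), with ties broken by a fixed order. Then $\varphi$ is measurable for the $\sigma$-field generated by the analytic sets, and it is Borel if $W$ is.

When $\varphi$ is followed, the length of the shortest run decreases at each step until $W$ is entered or, inside $W$, until a full edge is used. After entering $W$ the run stays there and pays no toll. So it is perfect. Put $\pi(x)=\varphi(\kappa(x))$. By Lemma 4 (b), the actions of $\pi$ from $x$ form a perfect run from $\kappa(x)$. Now apply Lemma 4 (a). Q.E.D.

We next construct the readers which we shall use. A *machine* $\Gamma$ has finitely many control states, $k\ge1$ counters with values in $\mathbb N$, two one-way binary inputs and finitely many instructions $(p,Z,u,u',\delta,p')$.

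Such an instruction applies in control state $p$ when $Z$ is the set of zero counters and the words $u,u'$, of length at most one, are prefixes of the unread inputs. It reads these words, adds $\delta\in\{-1,0,1\}^k$ to the counters and moves to $p'$. We require $\delta_i\ge0$ for $i\in Z$, and $\delta=0$ if anything is read. Several instructions, or none, may apply.

A *computation from $n$* starts in a fixed control state $p_0$ with counters $(n,0,\dots,0)$. It is *accepting* if infinitely many of its instructions read both inputs. Counter machines can evaluate all recursive functions [15].

The reader $\mathcal R(\Gamma,n)$ has $k+1$ tapes called *rulers*, numbered $0,\dots,k$, and two *input tapes*. Its *working vertices* are $o$, $h_1$, $h_2$, $(p,J)$ and $[p,Z]$, where $p$ is a control state and $J,Z\subset\{1,\dots,k\}$. Put $J(z)=J$ for $z=(p,J)$, put $J(h_2)=\{1\}$, and put $J(z)=\emptyset$ for the other working vertices. The remaining vertices are $f$ and those introduced in (R6). In the following list, labels not mentioned are empty, and only the edges of (R6) have toll $1$.

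**(R1)** For every choice of one digit on each tape, a loop at $f$ reads these digits.

**(R2)** From each vertex other than $f$, and for each tape, an edge to $f$ reads $0^\infty$ on that tape.

**(R3)** For every choice of one digit on each ruler, an edge from $o$ reads these digits. It returns to $o$ if they are all equal and leads to $f$ otherwise.

**(R4)** An edge leads from $o$ to $h_1$. A loop at $h_1$ reads $0$ on ruler 1, and an edge from $h_1$ to $h_2$ reads $1$ on ruler 1. A loop at $h_2$ reads $0$ on both rulers 0 and 1, and an edge from $h_2$ to $f$ reads $1$ on ruler 1.

**(R5)** There are three kinds of simulation edges.

- The *loading edge* from $o$ to $(p_0,\emptyset)$ reads $0^{n+1}$ on ruler 1 and $0$ on each other ruler.
- Let $\epsilon_0,\dots,\epsilon_k$ be digits with $\epsilon_i=0$ for $i\in J$, and put $J'=\{i\ge1:\epsilon_i=1\}$. A *sweeping edge* from $(p,J)$ reads $\epsilon_i$ on ruler $i$ for each $i$. It leads to $(p,J\cup J')$ if $\epsilon_0=0$, and to $[p,J']$ if $\epsilon_0=1$ and $J\cup J'=\{1,\dots,k\}$. In the remaining case there is no edge.
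- For each instruction $(p,Z,u,u',\delta,p')$, an *instruction edge* leads from $[p,Z]$ to $(p',\emptyset)$. It reads $0$ on ruler 0, $0^{1+\delta_i}$ on ruler $i\ge1$, and $u,u'$ on the input tapes.

**(R6)** Each working vertex $z$ has its own *restart* chain. The chain is entered from $z$ by reading either digit on the first input tape. It then reads the rulers one after another, digit by digit. Ruler $i$ is read until one $1$ has been read if $i\in J(z)$, and until two $1$'s have been read otherwise. Thus each vertex of the chain scans one ruler, with a loop reading $0$ and a forward edge reading $1$. The last edge leads to $o$.

Only the label of the loading edge depends on $n$.

A sequence $0^{l_1}10^{l_2}1\cdots$ is *regular* if $0\le l_1<l_2<\cdots$. Its *blocks* are the words $0^{l_j}1$. Tails of regular sequences are regular. A configuration is *aligned* if its vertex is $o$ and all rulers carry the same regular sequence.

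Let $\rho$ be the regular sequence with $l_j=2^j$. Let $\kappa_\xi$ be the configuration with vertex $o$, with $\xi$ on the first input tape and $\rho$ on every other tape.

LEMMA 6. (a) *From every configuration a finite run leads either to $f$, or to an aligned configuration at which the loading edge is enabled and the first input has infinitely many $1$'s.*

(b) *If the loading edge is taken at an aligned configuration, the continuations by edges of (R5) simulate exactly the computations of $\Gamma$ from $n$ on the current inputs.*

(c) *Let $\xi$ not be eventually constant. No run from $\kappa_\xi$ reaches $f$, and at each visit to $o$ its configuration is aligned. A good run from $\kappa_\xi$ makes only finitely many restarts.*

PROOF. (a) Suppose that the vertex is not $f$. We can begin or continue a restart. Either it ends at $o$, or the ruler being scanned becomes $0^\infty$ and (R2) applies. A whole restart consumes a $1$ on every ruler and a digit of the first input. So, if one of these tapes is eventually zero, repeated restarts and (R2) lead to $f$.

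We may therefore assume that we are at $o$ and that each of these tapes has infinitely many $1$'s. If two rulers differ, (R3) leads to $f$. If they are equal and $l_{j+1}\le l_j$ for some $j$, use (R3) to reach the beginning of block $j$. Then (R4) leads to $f$, with $l_{j+1}$ loops at $h_2$. In the remaining case the configuration is aligned, and (R3) leads to the beginning of a block with $l_j\ge n+1$.

(b) We claim that, just after the loading edge ($j=0$) or the $j$-th instruction edge, the following holds. The vertex is $(p,\emptyset)$, and ruler $i$ has passed $j$ blocks and $1+\nu_i$ further zeros. Here $\nu_0=0$, and $(p,\nu_1,\dots,\nu_k)$ is the state of $\Gamma$ after the corresponding $j$ instructions.

This is true for $j=0$. Assume it for $j$, so that $1+\nu_i\le l_{j+1}<l_{j+2}$. The sweeping edges are determined by the tapes. Ruler $i$ reads its next $1$ exactly $\nu_i$ steps before ruler 0 does, and then reads $\nu_i$ zeros. So the sweep ends at $[p,Z]$ with $Z=\{i\geq 1:\nu_i=0\}$. Since $\nu_i+2\le l_{j+2}$, an instruction edge is now enabled exactly when its instruction applies. Taking it gives the claim for $j+1$.

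(c) No tape is eventually zero, so (R2) is never enabled. Consider a path from $o$ through working vertices to $z$. By inspection of (R3)–(R5), ruler $i$ has read one more $1$ than ruler 0 if $i\in J(z)$, and equally many otherwise. After a restart from $z$, all rulers have therefore read equally many $1$'s, and each has just read a $1$. The loops (R3) also preserve alignment. By induction, all rulers are at the same position of $\rho$ at each visit to $o$.

Hence (R3) never leads to $f$. Neither does (R4): at an aligned configuration, ruler 0 allows at most $l_1$ loops at $h_2$, while ruler 1 needs $l_2>l_1$ of them.

Suppose that a restart ends at the end of block $j$ of $\rho$. Each ruler has then read fewer than $2^{j+2}$ digits. Among any three consecutive edges, one reads a ruler digit, so at most $3(k+1)2^{j+2}$ edges have been used. During this restart ruler 0 has read the whole of block $j$, paying at least $2^j$ tolls. Thus infinitely many restarts give the tolls an upper density of at least $1/(12(k+1))$. Q.E.D.

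## 4. The existence of an optimal stationary I-policy

Let $\mathcal M(\Gamma,n)$ be the model associated with $\mathcal R(\Gamma,n)$, and write $x[\xi]=x^{\kappa_\xi}$. The data of this model are computable from $n$. For fixed $\Gamma$, only the transition matrix of one action depends on $n$.

THEOREM 1. *The model $\mathcal M(\Gamma,n)$ has the following properties.*

(a) *$v$ is the function (2), and for all $x$ and $t\ge2$,*
$$-1\le g_t(x)-tv(x)\le(4k+10)\lceil\log_2t\rceil+2.\tag{4}$$

(b) *Suppose that $\Gamma$ has an accepting computation from $n$ on each pair of inputs whose first member has infinitely many $1$'s. Then a universally measurable stationary rule is optimal at every $x$, and (P) holds. If these computations can be chosen as a Borel function of the inputs, then (E) holds.*

(c) *Let $\xi$ not be eventually constant. If some policy is optimal at $x[\xi]$, then some computation of $\Gamma$ from $n$, with a tail of $\xi$ as first input, reads a digit of its second input. If an action sequence is optimal at $x[\xi]$, then a final segment of it simulates a computation from $n$ which reads the whole of a tail of $\xi$.*

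PROOF. (a) Fix $x$ and $m\ge1$. If the vertex of $\kappa(x)$ is not $f$, make restarts in accordance with the tapes of $\kappa(x)$. Stop at the first chain vertex which scans a ruler of which $m$ digits have already been read. There take the edge (R2) for that ruler, whether or not it is enabled. At $f$, take $m$ loops in accordance with the remaining tapes, and then arbitrary loops.

Before the arbitrary loops, this path has at most $2(k+1)m+2+m\le(2k+5)m$ edges. Its labels reproduce the first $m$ digits of every tape. From then on there are no tolls, and $C_t\le\bar v(x)+2^{1-m}$ by (3). With Lemma 4 (a) this gives $v=\bar v$. Since $0\le c\le2$, the choice $m=\lceil\log_2t\rceil$ gives (4).

(b) From a given configuration take the first finite run, in a fixed enumeration, which is as in Lemma 6 (a). Continue it by (R1), or by the simulation of an accepting computation. The loops (R1) are full, and so are the instruction edges which read both inputs. So the run is perfect. It is a Borel function of the configuration if the computation is a Borel function of the inputs. Now apply Lemma 5.

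To obtain (P), fix $x$, keep the rule on the countable trajectory of $x$, and use a fixed action elsewhere. The resulting rule is Borel.

(c) There is only one signal, so a policy at $x=x[\xi]$ amounts to a random action sequence $\mathbf a$. By bounded convergence,
$$G(x,\omega)\ge E\,C_\infty(x,\mathbf a).$$
If $\omega$ is optimal at $x$, Lemma 4 shows that $\mathbf a$ is almost surely a complete run from $\kappa_\xi$. By Lemma 6 (c) this run avoids $f$. It therefore reads the second input by instruction edges, and Lemma 6 (b) gives the first assertion.

A single optimal action sequence is a good run, by Lemma 4. So it makes finitely many restarts. To read the inputs after the last of them, it must take the loading edge at an aligned configuration and use only (R5) afterwards. This gives the second assertion. Q.E.D.

We can now prove the main theorem.

THEOREM 2. *Among rational models,*

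(a) *property (E) is $\Sigma^1_2$-complete;*

(b) *property (P) is $\Pi^1_2$-complete.*

*In each case hardness holds for a family of models with $L=1$ and fixed $N$, $K$ and $c$, in which $v$ is the fixed function (2) and (4) holds with a fixed $k$. In case (a), every model of the family has a universally measurable stationary rule which is optimal at all $x$, and those which fail (E) have no optimal non-randomized policy, stationary or not.*

PROOF. We first prove the upper bounds. By Lemma 1, the statement that a non-randomized plan $\sigma$ is optimal at $x$ is arithmetical in the model, $x$ and $\sigma$. So is the statement that $\sigma$ chooses the same action after any two histories of positive probability which lead from $x$ to the same information. A plan with this second property agrees, from $x$, with a stationary I-policy, because only countably many informations occur. Thus (P) has the form $\forall x\,\exists\sigma\,$(arithmetical) and is $\Pi^1_2$.

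Property (E) says that there are codes for $K$ Borel sets which partition $\mathcal X$, such that for all $x$ and $\sigma$, if $\sigma$ follows this partition from $x$, then $\sigma$ is optimal at $x$. By Lemma 2 (d) the condition on the codes is $\Pi^1_1$. So (E) is $\Sigma^1_2$.

For the lower bounds, we associate a machine $\Gamma_F$ with a recursive family $F$. It works in rounds and stores $n$ and all that it has read and guessed. In round $j$ it does the following:

- it reads one digit of each input by a single instruction;
- it guesses the $j$-th term of $y$ by increasing a counter any number of times;
- it decides $D(n,\xi|j,y|j)$, where $\xi$ is the first input, and stops if this is false.

A computation which reads all of $\xi$ completes every round. It is then accepting, and its guesses form a $y\in F_n(\xi)$ which is recursive in the computation. Conversely, each $y\in F_n(\xi)$ gives an accepting computation, which depends continuously on $y$ and the inputs.

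(a) Let $B$ be $\Sigma^1_2$-complete, take $F$ from Lemma 3 (a), and consider $\mathcal M(\Gamma_F,n)$. By Theorem 1 (b), a universally measurable stationary rule is optimal for every $n$, and (E) holds if $n\in B$.

Let $n\notin B$, and suppose that some non-randomized policy is optimal. Its action sequence $\Psi(\xi)$ from $x[\xi]$ is a Borel function of $\xi$. Take $\zeta$ as in Lemma 2 (c), and put $\xi=\zeta\oplus0101\cdots$. Then $\xi$ is not eventually constant, and $\Psi(\xi)\in\mathrm{HYP}(\xi)$. By Theorem 1 (c), there are a tail $\tilde\xi$ of $\xi$ and a $y\in F_n(\tilde\xi)$ with $y\le_T\Psi(\xi)$. Hence $y\in\mathrm{HYP}(\xi)=\mathrm{HYP}(\tilde\xi)$, contrary to Lemma 3 (a).

(b) Let $B$ be $\Pi^1_2$-complete, and take $F$ from Lemma 3 (b). If $n\in B$, then (P) holds for $\mathcal M(\Gamma_F,n)$ by Theorem 1 (b). If $n\notin B$, take $\xi$ from Lemma 3 (b). By Theorem 1 (c), no action sequence is optimal at $x[\xi]$, so (P) fails. Q.E.D.

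COROLLARY. (a) *No $\Pi^1_2$ condition is equivalent to (E) for all rational models. In particular, no arithmetical, $\Sigma^1_1$ or $\Pi^1_1$ condition is.*

(b) *There is a finite rational model in which a universally measurable stationary rule is optimal at every initial information, but no Borel non-randomized policy is.*

PROOF. A $\Sigma^1_2$-complete set is not $\Pi^1_2$, which gives (a). For (b), take any $n\notin B$ in the proof of Theorem 2 (a). Q.E.D.

REMARK 1. The logarithm in (4) cannot be replaced by a constant. This follows from the usual verification argument (compare [19]). In any model, suppose that $w_t=g_t-tv$ is bounded uniformly in $t$ and $x$. Write $P_aw(x)=\sum_mp(m|x,a)\,w(T_{am}x)$. The finite-horizon recursion reads
$$w_{t+1}(x)+v(x)=\min_a\{c(x,a)+P_aw_t(x)+t(P_av(x)-v(x))\},$$
where $c(x,a)=\sum_s x(s)c(s,a)$. Put $w=\liminf_t w_t$. For fixed $x$, pass to a subsequence on which $w_{t+1}(x)\to w(x)$ and the minimizing action $a$ is constant. We obtain
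$$P_av(x)=v(x),\qquad w(x)+v(x)\ge c(x,a)+P_aw(x).$$
The first action with these two properties defines a Borel $\pi$. Summation gives $g_t(x,\pi)\le tv(x)+2\sup|w|$, so (E) holds.

REMARK 2. Suppose that the upper limit is placed inside the expectation. Then randomization does not help in the models of Theorem 2 (a). Along every trajectory $c_0$ is eventually constant, so the new cost of a policy is $E\,G(x,\mathbf a)$, where $\mathbf a$ is its random action sequence. An optimal policy must therefore give probability one to $\{\mathbf a:G(x,\mathbf a)=v(x)\}$ for each $x$. A Borel set whose sections have positive measure under a Borel kernel contains the graph of a Borel map [3]. This would give an optimal non-randomized policy. Hence, for this criterion and $n\notin B$, no policy at all is optimal.

## 5. Randomized policies

We return to the criterion $G$ and consider property (R) in an arbitrary model. The functions $g_t/t$ have a common Lipschitz constant. By Lemma 1, $v$ is therefore continuous, and the finite-horizon recursion gives $v=\min_aP_av$. So $E\,v(x_t)\ge v(x)$ under every plan.

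Following the terminology of gambling theory [8], we call a plan *conserving at $x$* if $E\,v(x_t)=v(x)$ for all $t$. This means that, almost surely, it uses only actions with $P_av(x_t)=v(x_t)$.

THEOREM 3. *For every finite model the following are equivalent.*

(a) *There is an optimal policy.*

(b) *For each $x$ there is a policy which is optimal at $x$.*

(c) *For each $x$ and $\varepsilon>0$ there is a plan $\sigma$, conserving at $x$, with $G(x,\sigma)\le v(x)+\varepsilon$.*

PROOF. We may assume $0\le c\le1$. Clearly (a) implies (b). For any plan and $t>\tau$ we have $g_t(x,\sigma)\ge E\,g_{t-\tau}(x_\tau)$. By Lemma 1, $G(x,\sigma)\ge E\,v(x_\tau)$. So a plan which is optimal at $x$ is conserving at $x$, and (b) implies (c).

Assume (c), and put $e_t(x,\sigma)=g_t(x,\sigma)-tv(x)$. Let
$$\mathcal C_{j,r}=\{(x,\sigma):\sigma\text{ is conserving at }x,\ \ e_t(x,\sigma)\le t/j\text{ for all }t\ge r\}.$$
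Both $e_t$ and $E\,v(x_t)$ are continuous in $(x,\sigma)$, so $\mathcal C_{j,r}$ is compact. By (c), for each $x$ and $j$ there is a least $r=r_j(x)\ge1$ for which its $x$-section is non-empty. The function $r_j$ is Borel. By the selection theorem for compact sections, we may choose a plan $\sigma_j(x)$ in that section as a Borel function of $x$.

We construct conserving policies $\omega^j$ and integer-valued Borel functions $t_1<t_2<\cdots$ on $\mathcal X$ such that

$$e_t(x,\omega^j)\le 2t/j\qquad\text{for }t\ge t_j(x).\tag{5}$$

Start with $\omega^1=\sigma_1$ and $t_1=1$. Given $\omega^j$ and $x$, put $\tau_1=t_j(x)$ and
$$\tau_{l+1}=\tau_l+\max_y r_{j+1}(y),\qquad l=1,\dots,j,$$
where $y$ ranges over the finitely many informations reachable from $x$ in $\tau_l$ steps.

The policy $\omega^{j+1}$ draws $l$ uniformly from $\{1,\dots,j\}$, follows $\omega^j$ for $\tau_l$ stages, and then follows $\sigma_{j+1}(x_{\tau_l})$. By Bayes' formula this finite mixture is equivalent to a plan, which is a Borel function of $x$. It is conserving and agrees with $\omega^j$ during the first $t_j(x)$ stages.

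Fix $t\ge t_j(x)$ and condition on $l$. There are three cases.

- If $t\le\tau_l$, the excess $e_t$ is at most $2t/j$ by (5).
- If $t\ge\tau_{l+1}$, then, since $E\,v(x_{\tau_l})=v(x)$, the excess is at most
$$e_{\tau_l}(x,\omega^j)+\frac{t-\tau_l}{j+1}\le\frac{2t}j.\tag{6}$$
- If $\tau_l<t<\tau_{l+1}$, the excess is at most $t$. This occurs for at most one $l$.

Therefore

$$e_t(x,\omega^{j+1})\le3t/j\qquad\text{for }t\ge t_j(x).\tag{7}$$

Put $t_{j+1}(x)=(j+1)\tau_{j+1}$. For $t\ge t_{j+1}(x)$ the second case applies to every $l$, and the left side of (6) is at most $\tau_l+t/(j+1)\le2t/(j+1)$. This is (5) for $j+1$.

Let $\omega$ be the policy which agrees with $\omega^j$ during the first $t_j(x)$ stages, for every $j$. By (7), $e_t(x,\omega)\le3t/j$ whenever $t_j(x)\le t\le t_{j+1}(x)$. So $\omega$ is optimal. Q.E.D.

THEOREM 4. *Among rational models, property (R) is $\Pi^1_1$-complete. Hardness holds for a family with $L=1$ and fixed $N$, $K$ and $c$, in which $v$ is given by (2) and (4) holds.*

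PROOF. By Theorem 3, (R) says that for all $x$ and $j$ there is an $r$ such that the $x$-section of $\mathcal C_{j,r}$ is non-empty. By compactness, the section is non-empty exactly when, for every $m$, some $m$-stage plan with rational probabilities satisfies the defining conditions for $t\le m$ to within $1/m$. By Lemma 1 this is arithmetical in the model and $x$. So (R) is $\Pi^1_1$.

Let $B$ be $\Pi^1_1$-complete. Take uniformly recursive trees $\mathcal T(n)$ such that $n\in B$ exactly when $\mathcal T(n)$ has no infinite branch. Number the finite sequences of integers recursively.

Let $\Gamma$ be the following deterministic machine. At first it reads only its first input. It discards everything up to and including the first $1$, and interprets each later block $0^e1$ as the finite sequence with number $e$. It checks that each of these sequences lies in $\mathcal T(n)$ and properly extends the preceding one, if there is one. After the first failure it reads both inputs forever.

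If $n\in B$, a failure occurs whenever the first input has infinitely many $1$'s. By Theorem 1 (b), $\mathcal M(\Gamma,n)$ satisfies (E), and hence (R).

If $n\notin B$, let the blocks of $\xi$ list the nodes of an infinite branch. Then $\xi$ is not eventually constant, and on no tail of $\xi$ does $\Gamma$ read its second input. By Theorem 1 (c), no policy is optimal at $x[\xi]$. Q.E.D.

REMARK 3. For the criterion $G$, we have not determined the exact complexity of the intermediate question of whether an optimal *randomized stationary* rule exists. The proof of Theorem 4 shows that it is $\Pi^1_1$-hard, so it has no arithmetical characterization either.
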